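# The Geometry of Data-Adaptive Energy Distance for Many Classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The data-adaptive energy distance $\mathcal W$ compares two distributions through a weight built from those same two distributions. In a problem with $J$ classes, every pair is therefore measured on its own scale. This article asks whether the resulting numbers fit into one geometry. We show that $\mathcal W^\gamma$ satisfies the triangle inequality exactly when $0<\gamma\le 1/3$, whereas no power of two refinements used in high-dimensional classification does. We then find the order of the least $\Lambda$ for which any $J$ classes admit a common squared distance $D$ with $\mathcal W\le D\le(\Lambda\mathcal W)^{2/3}$. It is $J^{3/2}$ if $D$ comes from one weight function, $J^{1/2}$ if $D$ is one generalized energy distance, and $4^{\log^*J}$ if $D$ is an arbitrary squared Euclidean distance, where $\log^*$ is the iterated logarithm. The upper and lower bounds match up to absolute constants in every dimension, and no moment conditions are needed.

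## 1 Introduction

Distances between distributions are a basic tool for analysing high-dimensional low sample size (HDLSS) data. The energy distance (Baringhaus and Franz, 2004; Székely and Rizzo, 2004) is a convenient one because its square root is a distance in a Hilbert space. The same holds for the generalized energy distance of any fixed semimetric of negative type (Sejdinovic et al., 2013). Any number of classes can then be treated as points of one Euclidean space.

The ordinary energy distance needs finite first moments. Kim et al. (2020) removed this requirement by letting the weight depend on the two distributions. For continuous distribution functions $F,G$ on $\mathbb R$, put

$$w(F,G)=\int(F-G)^2\,d(F+G).$$

Since $\int(F-G)^2\,d(F-G)=0$, this equals $2\int(F-G)^2\,d\{\alpha F+(1-\alpha)G\}$ for every $\alpha\in[0,1]$. For $\mathbf X\sim\mathbf F$ in $\mathbb R^d$, let $F_\beta$ be the distribution function of $\beta^\top\mathbf X$, and set

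$$\mathcal W(\mathbf F,\mathbf G)=\int w(F_\beta,G_\beta)\,d\lambda(\beta).\tag{1}$$

When $\lambda$ is uniform on the unit sphere, (1) is the quantity $\mathcal W^*_{\mathbf{FG}}$ that Ray Choudhury et al. (2023) call the data-adaptive energy distance. When $\lambda$ is uniform on the $d$ coordinate vectors, it is their coordinatewise version $\overline{\mathcal W}^*_{\mathbf{FG}}$. They built HDLSS classifiers from these quantities and from two refinements, $\bar\tau$ and $\bar\psi$. For $J\ge3$ classes they took a vote over all pairs, with the weight adapted afresh to each pair.

This raises a question that does not arise with two classes: do the $\binom J2$ separately adapted values describe a single configuration of classes? Ray Choudhury and Xie (2026) express $\overline{\mathcal W}^*$ as a squared maximum mean discrepancy, but their kernel depends on the pair. For the same reason, the usual $L^2$ proof of the triangle inequality does not apply. We know of no earlier answer, even for three classes.

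The closest results come from two other subjects. Kalton (2007) proved by a Ramsey argument that graphs of interlacing finite sets do not embed into a reflexive Banach space with uniform control of distances. This is a qualitative obstruction to Euclidean representations of rank-based distances. In differential privacy, the iterated logarithm governs the task of selecting a point between the extremes of a data set (Bun et al., 2015; Kaplan et al., 2020). Cohen et al. (2023) obtained the order $2^{\log^*N}$, up to lower-order factors, for the related task of private quasi-concave optimization over $N$ points.

### 1.1 Our contributions

We first show that the cube root of $\mathcal W$ satisfies the triangle inequality and that the square root does not. We then determine, up to absolute constants, the cost of replacing the pairwise weights by one weight, by one generalized energy distance, or by one Euclidean configuration. The optimal energy distance is explicit. The Euclidean cost is unbounded, but grows only as $4^{\log^*J}$.

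The proof of the last result borrows the binary-tree recursion of Bun et al. (2015) and Kaplan et al. (2020). It also borrows from Cohen et al. (2023) the idea that each level of the recursion doubles a cumulative discrepancy. The further ingredients here are a cubic variation norm, which fixes the base $4$, a decomposition into quantile windows, and a martingale argument that extends the lower bound to arbitrary Euclidean configurations. No theorem from those papers is assumed.

Section 2 treats the triangle inequality and formulates the many-class problem. Section 3 gives the three rates and compares them. Section 4 concludes. All proofs are in Section A of the Supplementary Material.

## 2 Methodology

Fix $d\ge1$ and either of the two choices of $\lambda$ in (1). Every distribution in this article satisfies the following assumption.

**A1.** $F_\beta$ is continuous for $\lambda$-almost every $\beta$.

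We write $U_r$ for the uniform distribution on $[r-1,r]$. Two continuous distributions on $\mathbb R$ are *separated* if, at some point, one distribution function equals $1$ and the other equals $0$. Separated pairs have $w=2/3$, which is the largest possible value (Ray Choudhury and Xie, 2026, Proposition 2.1).

Our examples are given on $\mathbb R$. They transfer to $\mathbb R^d$ through $X\mapsto(X,\dots,X)^\top$. This map preserves mixtures, and it turns $w$ into $\mathcal W$ because $w$ is invariant under $x\mapsto ax$ for $a\ne0$. The letters $c,C$ denote positive absolute constants that may change from line to line.

### 2.1 A metric based on $\mathcal W$

**Example 1.** For $t\in[0,1]$, let $F_t$ be uniform on $[0,t]\cup[1+t,2]$.

For $s<t$, the difference $F_t-F_s$ rises on $[s,t]$ and falls on $[1+s,1+t]$. Neither distribution has mass between these intervals. Hence $w(F_s,F_t)=\frac23(t-s)^3$. Taking the parameters $0,\frac12,1$ shows that $\mathcal W^\gamma$ violates the triangle inequality for every $\gamma>1/3$. In particular, so does the Cramér–von Mises distance $(\mathcal W^*/2)^{1/2}$ of Kim et al. (2020). This example is the worst case.

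**Theorem 2.1.** *For all $\mathbf F,\mathbf G,\mathbf K$ satisfying A1,*

$$\mathcal W(\mathbf F,\mathbf K)^{1/3}\le\mathcal W(\mathbf F,\mathbf G)^{1/3}+\mathcal W(\mathbf G,\mathbf K)^{1/3}.$$

*Consequently, for $\gamma>0$, $\mathcal W^\gamma$ satisfies the triangle inequality if and only if $\gamma\le1/3$.*

Since $\mathcal W^*$ vanishes only for equal distributions (Kim et al., 2020, Lemma 2.1), its cube root is a metric. The cube root of $\overline{\mathcal W}^*$ is a metric once distributions with the same marginals are identified.

### 2.2 The refinements $\bar\tau$ and $\bar\psi$

Take equal class proportions, so that the refinements are symmetric. For $d=1$ and $H=(F+G)/2$, let $T_{FF}=\mathbb E|H(X_1)-H(X_2)|$, where $X_1,X_2$ are independent with distribution $F$. Define $T_{GG}$ likewise. For general $d$, average over the coordinates. Ray Choudhury et al. (2023) set

$$\bar\tau=\tfrac12\{(\overline{\mathcal W}^*)^2+(T_{FF}-T_{GG})^2\},\qquad\bar\psi=\tfrac12\{\overline{\mathcal W}^*+|T_{FF}-T_{GG}|\}.$$

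The added term destroys the metric property.

**Theorem 2.2.** *Let $\Gamma$ be $\bar\tau$ or $\bar\psi$. The ratio $\Gamma(\mathbf F,\mathbf K)/\{\Gamma(\mathbf F,\mathbf G)+\Gamma(\mathbf G,\mathbf K)\}$ is unbounded. Hence no positive power of $\Gamma$ satisfies the triangle inequality, even up to a constant factor.*

### 2.3 One distance for all classes

Let $\mathbf F_1,\dots,\mathbf F_J$ be the classes, and write $\mathcal W_{ij}=\mathcal W(\mathbf F_i,\mathbf F_j)$. We consider three increasingly general kinds of common squared distance. Each may be chosen with full knowledge of all $J$ classes.

1. *One weight:* $D_{ij}=2\iint(F_{i,\beta}-F_{j,\beta})^2\,dM_\beta\,d\lambda(\beta)$, for a measurable family of measures $M_\beta$ of bounded mass.
2. *One energy distance:* $D_{ij}=2\mathbb E\varrho(\mathbf X_i,\mathbf X_j')-\mathbb E\varrho(\mathbf X_i,\mathbf X_i')-\mathbb E\varrho(\mathbf X_j,\mathbf X_j')$. Here $\varrho$ is a bounded measurable function of negative type that vanishes on the diagonal, and all the variables $\mathbf X_l,\mathbf X_l'\sim\mathbf F_l$ are independent.
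3. *One Euclidean configuration:* $D_{ij}=\|x_i-x_j\|^2$, for points $x_1,\dots,x_J$ of a Hilbert space.

We ask that

$$\mathcal W_{ij}\le D_{ij}\le(\Lambda\,\mathcal W_{ij})^{2/3}\qquad\text{for all }i,j.\tag{2}$$

The first inequality says that no pair of classes loses separation. The second says that $\sqrt D$ is Lipschitz with respect to the metric of Theorem 2.1. The next example shows that, for the first two kinds, the exponent $2/3$ cannot be raised even when $J=4$.

**Example 2.** Let

$$F_1=\epsilon U_1+(1-\epsilon)U_4,\quad F_2=\epsilon U_3+(1-\epsilon)U_4,\quad F_3=\epsilon U_1+(1-\epsilon)U_2,\quad F_4=\epsilon U_3+(1-\epsilon)U_2.$$

Since $F_1-F_2=F_3-F_4$, every energy distance gives $D_{12}=D_{34}$. However, $\mathcal W_{12}=\frac23\epsilon^3$, while $\mathcal W_{34}\ge2\epsilon^2(1-\epsilon)$.

Let $\Lambda_1(J)$, $\Lambda_2(J)$ and $\Lambda_3(J)$ be the infimum of those $\Lambda$ for which every collection of $J$ classes admits a $D$ of the corresponding kind satisfying (2).

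## 3 Asymptotics in the Number of Classes

Throughout this section, $J\ge2$. No constant depends on $d$ or on the choice of $\lambda$.

### 3.1 Weights and energy distances

The obvious choice is to pool all the classes. Among weights, it has the optimal order.

**Theorem 3.1.** *We have $cJ^{3/2}\le\Lambda_1(J)\le CJ^{3/2}$. The upper bound is attained by $M_\beta=\frac12\sum_lF_{l,\beta}$.*

Applying a concave function to the differences of pooled ranks gains a factor of $J$, and no energy distance gains more.

**Theorem 3.2.** *We have $cJ^{1/2}\le\Lambda_2(J)\le CJ^{1/2}$. With $H_\beta=J^{-1}\sum_lF_{l,\beta}$, the upper bound is attained by an absolute constant multiple of*

$$\varrho(\mathbf u,\mathbf v)=\int\Big[\big\{1+J\,|H_\beta(\beta^\top\mathbf u)-H_\beta(\beta^\top\mathbf v)|\big\}^{1/4}-1\Big]\,d\lambda(\beta).\tag{3}$$

### 3.2 Euclidean configurations

Let $t_0=1$ and $t_{k+1}=2^{t_k}$, and put $\log^*J=\min\{k:t_k\ge J\}$. The following is our main result.

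**Theorem 3.3.** *We have $c\,4^{\log^*J}\le\Lambda_3(J)\le C\,4^{\log^*J}$. More precisely:*

*(a) For any $J$ classes, there are Euclidean points $x_1,\dots,x_J$ such that*

$$\mathcal W_{ij}^{1/2}\le\|x_i-x_j\|\le\big(C\,4^{\log^*J}\,\mathcal W_{ij}\big)^{1/3}\qquad\text{for all }i,j.$$

*(b) If $\log^*J\ge7$, there are $J$ classes with the following property. Whenever Euclidean points satisfy $\|x_i-x_j\|\ge1$ for all pairs with $\mathcal W_{ij}=2/3$, some pair has*

$$\mathcal W_{ij}\le C\,4^{-\log^*J}\qquad\text{and}\qquad\|x_i-x_j\|>\tfrac12.$$

Part (b) does not involve the exponents in (2). Together, the two parts identify $4^{-\log^*J}$ as the scale of $\mathcal W$ below which a Euclidean configuration can always keep similar classes close while holding completely separated classes apart.

### 3.3 Comparison of the three constructions

| Common distance | Order of the least $\Lambda$ |
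|---|---|
| One weight | $J^{3/2}$ |
| One energy distance | $J^{1/2}$ |
| One Euclidean configuration | $4^{\log^*J}$ |

An energy distance represents each class by the mean of a feature map, so the representation is linear in the distribution. The gap between the last two rows is the cost of this linearity.

In return, an energy distance gives one score per class, $s_j(\mathbf z)=\mathbb E\varrho(\mathbf X_j,\mathbf z)-\frac12\mathbb E\varrho(\mathbf X_j,\mathbf X_j')$, so no vote is needed. For $\mathbf Z\sim\mathbf F_i$, the mean of $s_j(\mathbf Z)-s_i(\mathbf Z)$ is $D_{ij}/2$. Theorem 3.2 controls all these mean margins at once.

**Remark 1.** Let $f$ be continuous at $0$, with $f(2/3)<f(0)$. Then $f(\mathcal W)$ is not a positive definite kernel. Otherwise, the points with $\|x_i-x_j\|^2=\{f(0)-f(\mathcal W_{ij})\}/\{f(0)-f(2/3)\}$ would contradict Theorem 3.3(b) for large $J$. This excludes $\exp(-a\mathcal W^\gamma)$ for all $a,\gamma>0$. Kalton's (2007) argument also gives this qualitative statement.

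**Remark 2.** The proofs also give a sharp finite form of Kalton's obstruction for Hilbert space. Consider the least $L$ such that any $J$ continuous distributions on $\mathbb R$ admit Euclidean points with $\|x_i-x_j\|\le L\sup|F_i-F_j|$, with separated pairs at distance at least $1$. By Lemmas A.4 and A.6, $L$ has exact order $2^{\log^*J}$.

## 4 Concluding Remarks

Although its weight changes from pair to pair, the data-adaptive energy distance is the cube of a metric. This property is lost in $\bar\tau$ and $\bar\psi$. For $J$ classes, we found the exact order of the cost of passing to one weight, one energy distance, or one Euclidean configuration.

These are worst-case statements about population distances under A1. We have not studied ties, or the error rates of classifiers that estimate (3) from a small training sample. The constants were not optimized, and the lower bound in Theorem 3.3 takes effect only for extremely large $J$. Its role is to show that the dependence on $J$ in the upper bound cannot be improved.

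## References

Baringhaus, L. and Franz, C. (2004). On a new multivariate two-sample test. *Journal of Multivariate Analysis*, 88:190–206.

Bun, M., Nissim, K., Stemmer, U., and Vadhan, S. (2015). Differentially private release and learning of threshold functions. In *Proceedings of FOCS*.

Cohen, E., Lyu, X., Nelson, J., Sarlós, T., and Stemmer, U. (2023). Õptimal differentially private learning of thresholds and quasi-concave optimization. In *Proceedings of STOC*. arXiv:2211.06387.

Fan, K. (1951). Maximum properties and inequalities for the eigenvalues of completely continuous operators. *Proceedings of the National Academy of Sciences*, 37:760–766.

Kalton, N. J. (2007). Coarse and uniform embeddings into reflexive spaces. *Quarterly Journal of Mathematics*, 58:393–414.

Kaplan, H., Ligett, K., Mansour, Y., Naor, M., and Stemmer, U. (2020). Privately learning thresholds: closing the exponential gap. In *Proceedings of COLT*.

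Kim, I., Balakrishnan, S., and Wasserman, L. (2020). Robust multivariate nonparametric tests via projection averaging. *The Annals of Statistics*, 48:3417–3441.

Ray Choudhury, J., Saha, A., Roy, S., and Dutta, S. (2023). Robust classification of high-dimensional data using data-adaptive energy distance. In *Proceedings of ECML PKDD*, pages 86–101. arXiv:2306.13985.

Ray Choudhury, J. and Xie, Y. (2026). High-dimensional robust change-point detection via angular kernel statistics. arXiv:2605.25855.

Sejdinovic, D., Sriperumbudur, B., Gretton, A., and Fukumizu, K. (2013). Equivalence of distance-based and RKHS-based statistics in hypothesis testing. *The Annals of Statistics*, 41:2263–2291.

Székely, G. and Rizzo, M. (2004). Testing for equal distributions in high dimension. *InterStat*, 5.

---

# Supplementary Material

## A Mathematical Details & Proofs

All distribution functions on $\mathbb R$ below are continuous. Thus $F^{-1}(u)=\inf\{x:F(x)\ge u\}$ is strictly increasing on $(0,1)$, and $F(F^{-1}(u))=u$. An unadorned $\|\cdot\|$ is a Euclidean or Hilbert norm.

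**Lemma A.1.** *Let $\mathrm{Inv}(F,G)=\{(u,v)\in(0,1)^2:(u-v)(F^{-1}(u)-G^{-1}(v))<0\}$. Then*

$$w(F,G)=4\iint_{\mathrm{Inv}(F,G)}|u-v|\,du\,dv.$$

**Proof of Lemma A.1.** Put $\varphi=F\circ G^{-1}$. If $u<\varphi(v)$, then $F^{-1}(u)<G^{-1}(v)$. If $u>\varphi(v)$, then $F^{-1}(u)>G^{-1}(v)$. So, up to endpoints, the section of $\mathrm{Inv}(F,G)$ at $v$ is the interval between $v$ and $\varphi(v)$. The right side therefore equals $2\int_0^1(\varphi(v)-v)^2dv=2\int(F-G)^2dG=w(F,G)$. ∎

**Proof of Theorem 2.1.** First take $d=1$. For $s>0$, let $m_{FG}(s)$ be the Lebesgue measure of

$$\{v:0<v<1-s,\ F^{-1}(v+s)<G^{-1}(v)\}.$$

By Lemma A.1,

$$w(F,G)=4\int_0^\infty s\,\{m_{FG}(s)+m_{GF}(s)\}\,ds.\tag{4}$$

If $F^{-1}(v+t+s)<K^{-1}(v)$, then $F^{-1}(v+t+s)<G^{-1}(v+t)$ or $G^{-1}(v+t)<K^{-1}(v)$. This and the symmetric argument give

$$m_{FK}(s+t)\le m_{FG}(s)+m_{GK}(t),\qquad m_{KF}(s+t)\le m_{GF}(s)+m_{KG}(t).$$

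These have the form of Fan's (1951) inequality for singular values, and we use them in the customary way. Fix $\theta\in(0,1)$, put $s=\theta r$ and $t=(1-\theta)r$, and integrate against $4r\,dr$. By (4),

$$w(F,K)\le\theta^{-2}w(F,G)+(1-\theta)^{-2}w(G,K).$$

Integrating over $\beta$ gives the same inequality for $\mathcal W$ in any dimension. The triangle inequality now follows from

$$\inf_{0<\theta<1}\{\theta^{-2}a^3+(1-\theta)^{-2}b^3\}=(a+b)^3\qquad(a,b\ge0).$$

Smaller powers inherit it by concavity, and Example 1 excludes larger powers. ∎

**Proof of Theorem 2.2.** Since $T_{FF}=2\int F(1-F)\,dH$, we have

$$T_{FF}-T_{GG}=\int(F-G)(1-F-G)\,d(F+G).$$

Take $F_0=U_2$, $G_0=(U_1+U_4)/2$ and $K_0=U_3$. Set $F=\epsilon F_0+(1-\epsilon)U_5$, and define $G$ and $K$ in the same way. For each of the three pairs, $w$ is a positive constant times $\epsilon^3$. Moreover,

$$T_{FF}-T_{GG}=\epsilon^2\{2\mathbb P(X<Y)-1\}+O(\epsilon^3),$$

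where $X\sim F_0$ and $Y\sim G_0$ are independent, and similarly for the other pairs. The coefficient of $\epsilon^2$ is $0$ for $(F,G)$ and $(G,K)$, and is $1$ for $(F,K)$. The ratio in the theorem therefore has order $\epsilon^{-1}$ for $\bar\psi$ and $\epsilon^{-2}$ for $\bar\tau$. ∎

**Lemma A.2.** *Let $a=F-G$. For disjoint, possibly unbounded, intervals with endpoints $x_r<y_r$,*

$$\sum_r|a(y_r)-a(x_r)|^3\le12\,w(F,G).$$

*In particular, $\sup|a|^3\le12\,w(F,G)$.*

**Proof of Lemma A.2.** For real $p,q$ we have $|p-q|^3\le4|p^3-q^3|$. Also,

$$|a(y)^3-a(x)^3|=\Big|3\int_x^ya^2\,da\Big|\le3\int_x^ya^2\,d(F+G).$$

Sum over the intervals. ∎

Each $\Lambda_i(J)$ is nondecreasing in $J$, since classes may be repeated. A separated pair shows that $\Lambda_i(J)\ge(2/3)^{1/2}$. It therefore suffices to prove each lower bound for large $J$.

**Proof of Theorem 3.1.** For $d=1$, the stated weight and Lemma A.2 give

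$$w(F_i,F_j)\le D_{ij}\le J\sup|F_i-F_j|^2\le J\{12\,w(F_i,F_j)\}^{2/3}.$$

Integration over $\beta$ and Jensen's inequality yield $\Lambda_1(J)\le12J^{3/2}$.

For the lower bound, take the classes $U_1,\dots,U_J$. In each projection, the differences of consecutive distribution functions have a common sign. The square of their sum is thus at least the sum of their squares. Hence (2) forces

$$(2\Lambda/3)^{2/3}\ge D_{1J}\ge\sum_{r<J}D_{r,r+1}\ge\tfrac23(J-1).\qquad∎$$

**Proof of Theorem 3.2.** *Upper bound.* By Jensen's inequality it suffices to treat $d=1$. Apply the map $x\mapsto\sum_lF_l(x)$ to all classes. It preserves $w$, and the new distributions sum to Lebesgue measure on $[0,J]$. Each therefore has density at most $1$. In the new variable, $\varrho(x,y)=g(|x-y|)$, where

$$g(t)=(1+t)^{1/4}-1=\tfrac3{16}\int_0^\infty\min(t,s)(1+s)^{-7/4}ds.$$

We also have

$$\min(|x-y|,s)=\tfrac12\int\big(\mathbf 1\{r<x\le r+s\}-\mathbf 1\{r<y\le r+s\}\big)^2dr.$$

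So $\varrho$ has negative type. With $a=F_i-F_j$ and $\omega(s)^2=\int\{a(r+s)-a(r)\}^2dr$, its energy distance is

$$D_{ij}=\tfrac3{16}\int_0^\infty\omega(s)^2(1+s)^{-7/4}ds.\tag{5}$$

Write $w=w(F_i,F_j)$. For $s\le J$, the function $a$ has at most $3J/s$ nonzero increments along any grid $r+s\mathbb Z$. By Hölder's inequality and Lemma A.2, their squares sum to at most $(3J/s)^{1/3}(12w)^{2/3}$. Integrating over $r\in[0,s]$ bounds $\omega(s)^2$. For $s>J$, we have $\omega(s)^2=2\int a^2\le2J(12w)^{2/3}$. In both cases,

$$\omega(s)^2\le2J^{1/3}s^{2/3}(12w)^{2/3}.$$

Since $7/4-2/3>1$, (5) gives $D_{ij}\le CJ^{1/3}w^{2/3}$.

For the reverse estimate, let $a_s(x)=s^{-1}\int_0^sa(x+t)\,dt$. Then $a_s\to0$ uniformly as $s\to\infty$. The Minkowski and Cauchy–Schwarz inequalities give

$$\|a-a_s\|_{L^2(dx)}\le\frac1s\int_0^s\omega(t)\,dt,\qquad\sup|a_{2s}-a_s|\le\frac{\omega(s)}{2\sqrt s}.$$

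Since $F_i$ is a probability distribution with density at most $1$, for every $s\in[1,2]$ we get

$$(w/2)^{1/2}=\|a\|_{L^2(F_i)}\le\int_0^2\omega(t)\,dt+\sum_{n\ge0}\frac{\omega(2^ns)}{2\sqrt{2^ns}}.$$

Average over $s\in[1,2]$ with respect to $ds/(s\log2)$ and apply Cauchy–Schwarz:

$$w^{1/2}\le C\int_0^\infty\omega(t)(1+t)^{-3/2}dt\le C\,D_{ij}^{1/2}\Big\{\int_0^\infty(1+t)^{-5/4}dt\Big\}^{1/2}.$$

Thus a constant multiple of $\varrho$ satisfies (2) with $\Lambda=CJ^{1/2}$.

*Lower bound.* Let $N$ be the largest power of two with $3N+1\le J$, and let $(h_{lr})$ be an $N\times N$ Hadamard matrix. Put $\sigma_r=U_{2r-1}-U_{2r}$. Take as classes $U_1,\dots,U_{2N}$ together with

$$G_0=\frac1{2N}\sum_{r=1}^{2N}U_r,\qquad G_l=G_0+\frac1{2N}\sum_{r=1}^Nh_{lr}\sigma_r\quad(1\le l\le N).$$

An energy distance is a quadratic form $Q$ in the difference of the two distributions, and (2) gives $Q(\sigma_r)\ge2/3$. By orthogonality of the columns,

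$$\frac1N\sum_{l=1}^NQ(G_l-G_0)=\frac1{4N^2}\sum_{r=1}^NQ(\sigma_r)\ge\frac1{6N}.$$

On the other hand, $\sup|G_l-G_0|=1/(2N)$, so $w(G_l,G_0)\le1/(2N^2)$. Hence $\Lambda\ge2N^2(6N)^{-3/2}\ge cJ^{1/2}$. ∎

We now prepare for Theorem 3.3(a). Let $S$ be a finite linearly ordered set, and let $q\in\{3,\infty\}$. For a signed measure $\sigma$ on $S$, let $\|\sigma\|_{(q)}$ be the largest $\ell_q$ norm of $(\sigma(I_r))_r$ over all families of disjoint intervals $I_r$. This is a norm, and it bounds $|\sigma(I)|$ for every interval $I$.

The *hull* of a set or of a distribution is the smallest interval containing the set or the support. A *selector* on $S$ assigns to each distribution $\mu$ on $S$ a unit vector $\Phi(\mu)\in[0,\infty)^S$ that vanishes outside $\operatorname{hull}(\mu)$. Let $L_q(N)$ be the infimum of the Lipschitz constants of selectors on $N$ points, from $\|\cdot\|_{(q)}$ to $\|\cdot\|$. By restriction to an initial segment, $L_q$ is nondecreasing.

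Projection onto a ball is a contraction. Therefore

$$\Big\|\frac y{\|y\|}-\frac{y'}{\|y'\|}\Big\|\le\frac{\|y-y'\|}r\qquad\text{whenever }\|y\|,\|y'\|\ge r.\tag{6}$$

**Lemma A.3.** *For integers $h\ge1$ and $0<\eta<1/6$,*

$$L_q(2^h)\le\frac{2^{1-1/q}}{1-6\eta}\,L_q(h+1)+7\eta^{-3/2}.$$

**Proof of Lemma A.3.** Let $|S|=2^h$, and let $\Phi'$ be a selector on $\{0,\dots,h\}$ with Lipschitz constant $L'$. Call the dyadic intervals of $S$ *nodes*. A node of height $j$ has $2^j$ points. A node $v$ of positive height has a left half $v^-$ and a right half $v^+$, and the points $x_v=\max v^-$ are distinct. For distributions $\mu,\nu$ on $S$, write $\delta=\|\mu-\nu\|_{(q)}$.

*Step 1: trimming.* Put $\chi(t)=\min\{1,(t-3\eta)_+/(1-6\eta)\}$. If $p$ is a distribution on $\{0,\dots,h\}$ with distribution function $P$, let $Tp$ have distribution function $\chi\circ P$. We claim that

$$\|Tp-T\tilde p\|_{(q)}\le\|p-\tilde p\|_{(q)}/(1-6\eta).\tag{7}$$

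Cut the segment from $p$ to $\tilde p$ into finitely many pieces, in the interior of each of which the interval $B=\{j:3\eta<P(j)<1-3\eta\}$ is constant. It suffices to treat one piece. If $a$ is the difference of the distribution functions at its ends, then the difference after trimming is $a\mathbf 1_B/(1-6\eta)$. Since $a(-1)=a(h)=0$, the function $a\mathbf 1_B$ equals $a$ composed with a nondecreasing self-map of $\{-1,\dots,h\}$. Such a composition cannot increase the norm, which proves (7).

*Step 2: balanced nodes.* Let $b(\mu)\in[0,\infty)^S$ have the entry $(\min\{\mu(v^-),\mu(v^+)\}-\eta)_+$ at $x_v$, and the entry $0$ at $\max S$. It vanishes outside $\operatorname{hull}(\mu)$. The nodes of mass greater than $\eta$ form a tree with fewer than $1/\eta$ leaves, and hence fewer than $1/\eta$ branching nodes. So $b(\mu)$ has fewer than $1/\eta$ nonzero entries, and

$$\|b(\mu)-b(\nu)\|\le(2/\eta)^{1/2}\delta.\tag{8}$$

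Let $\mathcal U=\{\mu:\|b(\mu)\|<\eta\}$. For $\mu\in\mathcal U$, no node has two halves of mass greater than $2\eta$. The nodes of mass greater than $2\eta$ are therefore nested.

*Step 3: selection on $\mathcal U$.* Let $\mu\in\mathcal U$, and let $P_\mu(j)$ be the largest mass of a node of height $j$. Let $\mu'$ be the distribution on $\{0,\dots,h\}$ with distribution function $\chi\circ P_\mu$.

Take $j\in\operatorname{hull}(\mu')$. Then exactly one node $v$ of height $j$ has $\mu(v)>3\eta$. If $j\ge1$, both of its halves have mass less than $1-3\eta$. Define $c_j(\mu)\in[0,\infty)^S$ by

$$c_j(\mu)_x=\min\big(\mu\{y:y\le x\},\ \mu\{y:y\ge x\}\big)\qquad\text{for }x\in\{\min v,\,x_v,\,\max v\},$$

with all other entries zero. For $j=0$, use only the single point of $v$. This vector vanishes outside $\operatorname{hull}(\mu)$.

We have $\|c_j(\mu)\|\ge\eta$. This is clear for $j=0$. If the mass on either side of $v$ is at least $\eta$, then so is the entry at the corresponding end of $v$. Otherwise $\mu(v)>1-2\eta$, so each half has mass greater than $\eta$, and the entry at $x_v$ exceeds $\eta$.

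Put $u_j(\mu)=c_j(\mu)/\|c_j(\mu)\|$ and

$$R(\mu)_x=\Big\{\sum_{j\in\operatorname{hull}(\mu')}\Phi'(\mu')_j^2\,u_j(\mu)_x^2\Big\}^{1/2}.$$

This is a nonnegative unit vector that vanishes outside $\operatorname{hull}(\mu)$.

*Step 4: stability of $R$.* Let $\mu,\nu\in\mathcal U$ with $\delta<\eta$. Choose a chain of nodes $v_0\subset\dots\subset v_h$, one of each height, that contains every node of $\mu$-mass greater than $2\eta$. It also contains every node of $\nu$-mass greater than $3\eta$. Put $\pi(x)=\min\{j:x\in v_j\}$, and let $\pi_*$ denote the image of a measure under $\pi$. Then $\mu'=T\pi_*\mu$ and $\nu'=T\pi_*\nu$.

The preimage of an interval under $\pi$ is a union of at most two intervals. Hence $\|\pi_*(\mu-\nu)\|_{(q)}\le2^{1-1/q}\delta$. By (7), the vectors $\phi=\Phi'(\mu')$ and $\tilde\phi=\Phi'(\nu')$ satisfy

$$\|\phi-\tilde\phi\|\le\frac{2^{1-1/q}L'}{1-6\eta}\,\delta.$$

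If $\phi_j\tilde\phi_j>0$, then $c_j(\mu)$ and $c_j(\nu)$ use the same node $v_j$. In that case (6) gives $\|u_j(\mu)-u_j(\nu)\|\le\sqrt3\,\delta/\eta$. Read a term with zero coefficient as zero. The reverse triangle inequality in each coordinate then yields

$$\begin{aligned}\|R(\mu)-R(\nu)\|^2&\le\sum_j\|\phi_ju_j(\mu)-\tilde\phi_ju_j(\nu)\|^2\\&=\|\phi-\tilde\phi\|^2+\sum_j\phi_j\tilde\phi_j\|u_j(\mu)-u_j(\nu)\|^2\le\|\phi-\tilde\phi\|^2+\frac{3\delta^2}{\eta^2}.\end{aligned}$$

*Step 5: combination.* Put $\xi(\mu)=\min\{1,(2-2\|b(\mu)\|/\eta)_+\}$, which vanishes outside $\mathcal U$. Set

$$\Psi(\mu)=\frac2\eta\,b(\mu)+\xi(\mu)R(\mu),$$

where the second term is zero outside $\mathcal U$. Both terms are nonnegative, and at least one has norm at least $1$. Thus $\|\Psi\|\ge1$, and $\Phi=\Psi/\|\Psi\|$ is a selector.

Let $\delta<\eta$. By (8), both $2b/\eta$ and $\xi$ change by at most $2\sqrt2\,\eta^{-3/2}\delta$ between $\mu$ and $\nu$. If either distribution lies outside $\mathcal U$, then $\xi R$ changes by exactly $|\xi(\mu)-\xi(\nu)|$. Otherwise it changes by at most $|\xi(\mu)-\xi(\nu)|+\|R(\mu)-R(\nu)\|$. By (6) and Step 4,

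$$\|\Phi(\mu)-\Phi(\nu)\|\le\Big\{\frac{2^{1-1/q}L'}{1-6\eta}+\frac{\sqrt3}\eta+4\sqrt2\,\eta^{-3/2}\Big\}\delta.$$

The last two terms in braces sum to at most $7\eta^{-3/2}$. Subdividing the segment from $\mu$ to $\nu$ removes the restriction $\delta<\eta$. ∎

**Lemma A.4.** *For any $F_1,\dots,F_J$ on $\mathbb R$, there are unit vectors $e_1,\dots,e_J$ that are orthogonal for separated pairs and satisfy*

$$\|e_i-e_j\|^3\le C\,4^{\log^*J}\,w(F_i,F_j).$$

*The same statement holds with the bound $\|e_i-e_j\|\le C\,2^{\log^*J}\sup|F_i-F_j|$ in its place.*

**Proof of Lemma A.4.** Let $n_0=3$ and $n_k=2^{n_{k-1}-1}$. By induction, $n_k\ge t_k+2$. The selector $\mu\mapsto\mu/\|\mu\|$ shows that $L_q(3)\le3$.

Put $\kappa=2^{1-1/q}>1$ and $l_k=\kappa^{-k}L_q(n_k)$. Lemma A.3 with $6\eta=(k+1)^{-2}$ gives

$$l_k\le\frac{l_{k-1}}{1-(k+1)^{-2}}+C(k+1)^3\kappa^{-k}\qquad(k\ge1).$$

The product $\prod_{k\ge1}\{1-(k+1)^{-2}\}$ equals $1/2$, and the added terms are summable. So $L_q(n_k)\le C\kappa^k$. In particular, $L_q(J+1)\le C\kappa^{\log^*J}$.

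Cut $\mathbb R$ at the finite right endpoints of the supports of the $F_i$. This gives at most $J+1$ ordered cells. Let $\mu_i$ be the vector of cell probabilities of $F_i$. Separated distributions give disjoint hulls, so the vectors $e_i=\Phi(\mu_i)$ are orthogonal for such pairs, whatever the selector $\Phi$. Finally, $\|\mu_i-\mu_j\|_{(3)}^3\le12\,w(F_i,F_j)$ by Lemma A.2, and $\|\mu_i-\mu_j\|_{(\infty)}\le2\sup|F_i-F_j|$. The two statements follow by taking $q=3$ and $q=\infty$. ∎

**Proof of Theorem 3.3(a).** First take $d=1$. For an open dyadic interval $I\subseteq(0,1)$, let $F^I$ be the distribution of $F^{-1}(V)$, where $V$ is uniform on $I$. It is continuous. By Lemma A.1 and a change of variables,

$$|I|^3w(F^I,G^I)=4\iint_{\mathrm{Inv}(F,G)\cap I^2}|u-v|\,du\,dv.$$

Hence, for each dyadic length $s$,

$$\sum_{|I|=s}s^3\,w(F^I,G^I)\le w(F,G).\tag{9}$$

For each $I$, apply Lemma A.4 to $F_1^I,\dots,F_J^I$. This gives unit vectors $e_i^I$ with $\|e_i^I-e_j^I\|\le L\,w(F_i^I,F_j^I)^{1/3}$, where $L^3=C4^{\log^*J}$. Since $\sum_I|I|^3<\infty$, we may define

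$$x_i=\bigoplus_I\,(72|I|^3)^{1/2}\,e_i^I.$$

There are $1/s$ intervals of length $s$. By Hölder's inequality and (9),

$$\sum_{|I|=s}s^3\|e_i^I-e_j^I\|^2\le L^2s\sum_{|I|=s}\{s^3w(F_i^I,F_j^I)\}^{2/3}\le L^2s^{2/3}\,w(F_i,F_j)^{2/3}.$$

Summing over $s=1,\frac12,\frac14,\dots$ gives the upper bound.

For the lower bound, let $\mathcal S$ be the set of $I$ for which $F_i^I$ and $F_j^I$ are separated. Take $(u,v)\in\mathrm{Inv}(F_i,F_j)$. The interval between $u$ and $v$ contains a dyadic interval $I$ with $|u-v|\le4|I|$. Monotonicity of the quantile functions shows that $I\in\mathcal S$. For a fixed $I$, the pairs $(u,v)$ that enclose $I$ and satisfy $|u-v|\le4|I|$ have area at most $9|I|^2$. By Lemma A.1 and orthogonality,

$$w(F_i,F_j)\le144\sum_{I\in\mathcal S}|I|^3\le\|x_i-x_j\|^2.$$

Now let $d$ be arbitrary, and fix the value $\Lambda=C4^{\log^*J}$ just obtained. Consider the matrices with entries in $[0,2/3]$ for which (2) has a squared Euclidean solution $D$. They form a compact convex set, because squared Euclidean distance matrices form a closed convex cone and $t\mapsto t^{2/3}$ is concave. This set contains $(w(F_{i,\beta},F_{j,\beta}))_{ij}$ for $\lambda$-almost every $\beta$. It therefore contains the average $(\mathcal W_{ij})$. ∎

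For Theorem 3.3(b), we construct ordered sets $S_k$ of sizes $N_k$, starting from $N_0=100$. Identify $S_k$ with $\{1,\dots,N\}$, where $N=N_k$. For every word $y$ of length $1,\dots,N$ over an alphabet of $N$ letters, choose a nondegenerate closed real interval $I_y$ such that:

- intervals of distinct words of the same length are disjoint;
- $I_y$ lies in the interior of $I_{y'}$ whenever $y'$ is a proper prefix of $y$.

Let $S_{k+1}$ be the set of all endpoints. Then $2N_k\le N_{k+1}\le4N_k^{N_k}$. The first inequality gives $\sum_kN_k^{-1}\le0.02$. Since $N_0^2\le t_4$, and $16N^{2N}\le2^{N^2}$ for $N\ge100$, the second gives $N_k^2\le t_{k+4}$.

Let $\mathcal A_k$ be the family of subsets of $S_k$ with $2^k$ elements, so that $|\mathcal A_k|\le2^{N_k}\le t_{k+5}$. For $A,A'\in\mathcal A_k$, write $A\sim A'$ if their numbers of elements in every initial segment differ by at most one. The same then holds for every final segment.

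For a word $z$ of length $N$, let $z|j$ be its prefix of length $j$. For $A\in\mathcal A_k$, let $A^z\in\mathcal A_{k+1}$ consist of both endpoints of $I_{z|j}$ for all $j\in A$. The left endpoints increase with $j$, the right endpoints decrease with $j$, and all left endpoints precede all right endpoints. Therefore

$$A\sim A'\quad\Longrightarrow\quad A^z\sim(A')^z.\tag{10}$$

Note also that $A^z$ depends only on the first $\max A$ letters of $z$, and that $\operatorname{hull}(A^z)=S_{k+1}\cap I_{z|\min A}$.

**Lemma A.5.** *Let $\phi$ map $\mathcal A_k$ into the unit ball of $\mathbb R^{S_k}$, with $\|\phi(A)-\phi(A')\|\le1/2$ whenever $A\sim A'$. Then some $A\in\mathcal A_k$ satisfies*

$$\sum_{x\in\operatorname{hull}(A)}\phi(A)_x^2\le0.36+\sum_{i<k}N_i^{-1}.$$

**Proof of Lemma A.5.** For $k=0$, some entry of $\phi(\{1\})$, say the one at $x$, has absolute value at most $0.1$. Since $\{x\}\sim\{1\}$, we get $|\phi(\{x\})_x|\le0.6$.

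Assume the statement for $k$, and let $\phi$ be given on $\mathcal A_{k+1}$. Let $z$ be a uniformly random word of length $N=N_k$. Let $\pi_z(x)$ be the largest $j$ with $x\in I_{z|j}$, or $0$ if there is none. For $A\in\mathcal A_k$ and $1\le j\le N$, put

$$\phi'(A)_j=\Big\{\mathbb E\sum_{x:\pi_z(x)=j}\phi(A^z)_x^2\Big\}^{1/2}.$$

Then $\|\phi'(A)\|\le1$, and the reverse triangle inequality gives

$$\|\phi'(A)-\phi'(A')\|^2\le\mathbb E\|\phi(A^z)-\phi((A')^z)\|^2.$$

By (10), the induction hypothesis applies to $\phi'$. Let $A$ be the set it provides, and put $m=\max A$.

Conditionally on $z|m$, the vector $\phi(A^z)$ is fixed, and each $x$ has $\pi_z(x)>m$ with probability at most $1/N$. Hence $\sum_{j>m}\phi'(A)_j^2\le1/N$. It follows that

$$\mathbb E\sum_{x\in\operatorname{hull}(A^z)}\phi(A^z)_x^2=\sum_{j\ge\min A}\phi'(A)_j^2\le0.36+\sum_{i\le k}N_i^{-1}.$$

Some $A^z$ therefore satisfies the required bound. ∎

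**Lemma A.6.** *Let $k\ge1$. There are at most $t_{k+5}$ continuous distributions on $\mathbb R$ with the following property. If they are assigned Euclidean points so that separated pairs are at distance at least $1$, then some pair $F,G$ with $\sup|F-G|\le2^{-k}$ is at distance greater than $1/2$.*

**Proof of Lemma A.6.** Identify $S_k$ with $\{1,\dots,N_k\}$, and take $F_B=2^{-k}\sum_{r\in B}U_r$ for $B\in\mathcal A_k$. Sets with disjoint hulls give separated distributions. If $B\sim B'$, then $\sup|F_B-F_{B'}|\le2^{-k}$.

Suppose that points $x_B$ violate the conclusion. Since the Gaussian kernel is positive definite, there are unit vectors $\psi_B$ with $\langle\psi_B,\psi_{B'}\rangle=\exp(-\|x_B-x_{B'}\|^2/2)$. They satisfy

$$\|\psi_B-\psi_{B'}\|\le\tfrac12\ \text{ if }B\sim B',\qquad\tfrac12\|\psi_B-\psi_{B'}\|^2\ge1-e^{-1/2}\ \text{ if the hulls are disjoint}.$$

Let $z$ be a uniformly random word of length $N=N_{k-1}$. For $A\in\mathcal A_{k-1}$ and $1\le j\le N$, let $\phi(A)_j$ be the $L^2$ norm of the martingale difference

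$$\mathbb E[\psi_{A^z}\mid z_1,\dots,z_j]-\mathbb E[\psi_{A^z}\mid z_1,\dots,z_{j-1}].$$

Orthogonality of martingale differences gives $\|\phi(A)\|\le1$. Together with the reverse triangle inequality, it also gives

$$\|\phi(A)-\phi(A')\|^2\le\mathbb E\|\psi_{A^z}-\psi_{(A')^z}\|^2.$$

By (10), Lemma A.5 applies. So some $A$ has $\sum_{j\in\operatorname{hull}(A)}\phi(A)_j^2\le0.38$.

Put $a=\min A$. Let $z'$ share the first $a-1$ letters of $z$, with its remaining letters drawn independently. With probability $1-1/N\ge0.99$, the words differ in position $a$, and then $A^z$ and $A^{z'}$ have disjoint hulls. Since $\phi(A)_j=0$ for $j>\max A$,

$$\sum_{j\in\operatorname{hull}(A)}\phi(A)_j^2=\sum_{j\ge a}\phi(A)_j^2=\tfrac12\,\mathbb E\|\psi_{A^z}-\psi_{A^{z'}}\|^2\ge0.99\,(1-e^{-1/2})>0.389.$$

This is a contradiction. ∎

**Proof of Theorem 3.3(b).** Put $k=\log^*J-6\ge1$, so that $J>t_{k+5}$. Take the distributions of Lemma A.6, repeating some to obtain $J$ classes. Separated pairs have $\mathcal W_{ij}=2/3$. The pair supplied by the lemma has $\mathcal W_{ij}\le2\cdot4^{-k}$, which proves (b).

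Finally, suppose that a Euclidean configuration satisfies (2) for these classes. Apply (b) after multiplying the points by $(3/2)^{1/2}$. Then $(2\Lambda\,4^{-k})^{2/3}>1/6$, and so $\Lambda_3(J)\ge c\,4^{\log^*J}$. ∎
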